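# Optimal Training-Time Rates of Gradient Descent over All Smooth Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks trained on the population square loss suffer a curse of dimensionality in training time: for some Lipschitz targets on $[0,1]^d$, the loss cannot decay with an exponent larger than $4/(d-2)$. We ask how much of this is due to gradient descent itself, and determine the best learning curve over all models with bounded and Lipschitz parameter gradients.

For Lipschitz targets the answer is $\Theta(d^2/t^2)$. One model attains this loss on every target, and no model improves on it for a generic target. For Besov balls and other unconditional classes with polynomial widths, the optimal loss exponent is the larger of $2$ and the exponent of the best kernel. Both results follow from one law, which we prove in both directions: the number of directions learned by time $t$ can grow exponentially in the area under the root-loss curve, and no faster, up to a factor $t$. The results hold for gradient flow and for gradient descent with a stable constant step size.

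## 1 Introduction

**The Curse of Dimensionality in Training Time:** Consider a model $f(\theta)$ fitted to a target $g$ by gradient flow on the population loss
$$\mathcal L(\theta)=\tfrac12\,\mathbb E_{x\sim\mathcal D}\big(f(\theta)(x)-g(x)\big)^2 .$$
Even with unlimited data and width, the loss $\mathcal L_t$ can decay very slowly. Wojtowytsch and E [WE20] proved that for mean-field two-layer networks, some bounded $1$-Lipschitz target on $[0,1]^d$ has $\limsup_t t^{c}\mathcal L_t=\infty$ for every $c>4/(d-2)$. Na and Yang [NY25] extended this to $C^s$ targets with $s<d/2$, with threshold $4s/(d-2s)$. They describe the curse of dimensionality in neural network optimization as an open question beyond such shallow results.

**Norm Growth and Approximation Lower Bounds:** Both proofs use only one property of training: the parameters move a distance $O(\sqrt t)$ in time $t$. The rest is approximation theory, since shallow networks of moderate norm approximate some targets poorly. This argument says nothing about an architecture that represents every target with bounded parameters.

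**Towards architecture-independent rates:** This leaves the following question. **How fast can gradient descent learn a given class, if the architecture may be chosen freely?** Two extreme answers are compatible with the results above. The curse could be a property of gradient descent, shared by all architectures. Or a well-designed architecture could make the loss decay faster than every power of $t$.

Some normalization is needed, because rescaling the parameters rescales time. We use the one common in stability and tangent-kernel analyses: $\nabla_\theta f$ is bounded by $G$ and is $\beta$-Lipschitz, in mean square over inputs. We call such a model $(G,\beta)$-smooth. Its depth, width and structure are unrestricted.

**Our Contributions:** We show that both extreme answers are false, and identify the optimal rate. Let $n_F(\varepsilon)$ be the smallest dimension of a linear space that approximates the class $F$ to accuracy $\varepsilon$.

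**Theorem 1** (Informal version of Corollaries 4–6).

1. *Some $(1,1)$-smooth model has $\mathcal L_t\le Cd^2/t^2$ on every $1$-Lipschitz target $g:[0,1]^d\to[-1,1]$, with $C$ absolute. Every $(1,1)$-smooth model has $\limsup_t t^2\mathcal L_t\ge (d-1)^2/288$ on a generic such target.*
2. *If $F$ is unconditional and $n_F(\varepsilon)\asymp\varepsilon^{-1/r}$, the optimal loss exponent is $2r$ over linear models and $\max(2,2r)$ over all smooth models.*
3. *If $F$ is unconditional and $\ell(t)\ge 1/t$ is a regular curve, some smooth model achieves $\sqrt{\mathcal L_t}=O(\ell(t))$ on $F$ if and only if*
$$\log n_F(\ell(t))=O\Big(\int_1^t\ell(s)\,ds\Big).$$

Thus the dimension can be moved from the exponent into a factor $d$ in the training time. On the other hand, once a kernel achieves loss exponent $2$ on such a class, no form of feature learning improves the exponent.

**Remark 1** (Scope). As in [AS20, AKM+21], our positive result uses a purpose-built model. It has infinitely many parameters, and it amplifies very small components of exact population gradients. It removes the curse from the number of steps, and makes no claim about sample size or the cost of a step. For shallow networks, the lower bounds of [WE20, NY25] remain stronger than ours. Our result shows how far such bounds can extend under smoothness alone.

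**Related Work**

*Rates for specific models:* Kolmogorov widths give classical lower bounds for linear methods [Bar93], and [EW21] develops related bounds for shallow networks and their kernels. Local polynomial rates for mean-field shallow networks on smooth targets are proved in [CCCF26]. In the solvable model of [BAP25], feature learning improves the training-time exponent on hard tasks and leaves it unchanged on easy ones. Part 2 of Theorem 1 establishes a dichotomy of this type over all smooth models and locates its threshold.

*The power of differentiable learning:* The works [AS20, AKM+21] allow an arbitrary differentiable model and compare gradient descent with PAC and statistical query learning, up to polynomial factors. The work [MKAS21] compares it with kernels. They do not determine optimal decay rates. We borrow from [AS20, AKM+21] the use of parameters as clocks and memory. Our chain of gates resembles the hard functions of [CDHS20], and repeated nonlinear separation of nearby unit vectors appears in [AL98].

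*Stability from small residuals:* The negative curvature of a square loss is bounded by the size of the residual. This fact is used for algorithmic stability in [RK21] and for finite-width fluctuations in [CRBV20]. Glasgow and Bruna [GB26] use the resulting Grönwall factor $\exp(C\int\sqrt{\mathcal L_t}\,dt)$ to prove uniform-in-time propagation of chaos. Lemma 7 applies their estimate to a change of target.

**Notation.** We write $L^2=L^2(\mathcal D)$, assumed separable and infinite-dimensional. Unlabelled norms are Hilbert or operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The letter $C$ denotes an absolute constant that may change between lines.

## 2 Setting and Preliminaries

### 2.1 Smooth Models and Gradient Dynamics

A *model* is a Fréchet differentiable map $f:\Theta\to L^2$ on a separable Hilbert space $\Theta$. Its Jacobian is $J(\theta)$.

**Definition** (Smoothness). *The model is $(G,\beta)$-smooth if, for all $\theta,\theta'$,*
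$$\|J(\theta)\|_{\rm HS}\le G,\qquad \|J(\theta)-J(\theta')\|_{\rm HS}\le\beta\|\theta-\theta'\|.$$
*It is smooth if this holds for some $G,\beta$, and linear if it holds with $\beta=0$.*

Here $\|J\|_{\rm HS}^2=\mathbb E_x\|\nabla_\theta f(\theta)(x)\|^2$ is the trace of the tangent kernel, so bounds for each input imply these conditions. Mean-field shallow networks with bounded inputs, fixed bounded outer weights and an activation with two bounded derivatives are examples.

For a step size $\eta>0$ let $\underline t=\eta\lfloor t/\eta\rfloor$, and for $\eta=0$ let $\underline t=t$. Training follows
$$\dot\theta_t=-J(\theta_{\underline t})^*\big(f(\theta_{\underline t})-g\big),\qquad\theta_0=0. \tag{1}$$
This is gradient flow for $\eta=0$, and interpolated gradient descent otherwise. A *grid time* is a time with $\underline t=t$. The step size is *stable* if $0\le\eta\le2/G^2$. The error is
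$$e_g(t):=\|f(\theta_{\underline t})-g\|,\qquad \mathcal L_t=\tfrac12e_g(t)^2 .$$

The vector field in (1) has linear growth and is Lipschitz in $(\theta,g)$ on bounded sets. Hence the solution is global and unique, and $e_g(t)$ is continuous in $g$. The error is also bounded when $g$ and $t$ range over bounded sets.

### 2.2 Target Classes

For a nonempty compact $F\subset L^2$, define
$$n_F(\varepsilon):=\min\Big\{\dim V:\ \sup_{g\in F}\operatorname{dist}(g,V)\le\varepsilon\Big\},\qquad r_F:=\sup\{r>0:\ n_F(\varepsilon)=O(\varepsilon^{-1/r})\},$$
where $V$ ranges over linear subspaces. We will use the following standard fact:
$$F\text{ contains }N\text{ orthogonal functions of norm}\ge2\varepsilon\quad\Longrightarrow\quad n_F(\varepsilon)\ge 3N/4. \tag{2}$$
Indeed, each normalized function has squared projection at least $3/4$ on $V$, and these squared projections sum to at most $\dim V$.

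The class $F$ is *unconditional* if it lies in the closed span of an orthonormal system $(\varphi_k)$, and $\sum c_k\varphi_k\in F$ implies $\sum c_k'\varphi_k\in F$ whenever $|c_k'|\le|c_k|$ for all $k$. Ellipsoids, weighted $\ell_p$ balls and Besov balls in a wavelet norm are unconditional.

We say that $F$ is *learnable at rate $\ell$* if $\sup_{g\in F}e_g(t)=O(\ell(t))$ for some smooth model and some stable step size.

## 3 Technical Approach

For linear models, the curse comes from the bound on the trace.

**Example 1** (Linear models learn $O(t)$ directions). *For gradient flow on $f(\theta)=J\theta$, we have $n_F(3\sup_{g\in F}e_g(t))\le G^2t$.*

**Proof.** The residual is $e^{-tJJ^*}g$, and at most $G^2t$ eigenvalues of $JJ^*$ exceed $1/t$. The part of $g$ orthogonal to their eigenvectors keeps more than a third of its norm. ∎

For a nonlinear model, consider the kernels met while training on the target $0$. Their average still has trace at most $G^2$, so most perturbations of the target are almost invisible to them. To learn such a perturbation, training must amplify a small displacement of the parameters. Only negative curvature can do this, and its size is $O(\beta e_g(t))$. The total amplification is therefore at most $\exp(C\beta\int e_g)$, which is bounded if the error is integrable. This is the source of the threshold $\mathcal L_t\asymp t^{-2}$.

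To attain the bound, we must gain a constant factor of amplification per unit of area under the error curve. The next example shows what one unit of area buys. Let $\sigma$ be a smooth bounded ramp, equal to the identity on $[0,5]$.

**Example 2** (The cost of one operation). *Let $f(\theta)=\varepsilon\,\sigma(\theta/\sqrt\varepsilon)\,v$ with $\theta\in\mathbb R$ and $\|v\|=1$, so that $\beta=O(1)$. Let $g=4\varepsilon v$. Under gradient flow, $s=\theta/\sqrt\varepsilon$ moves from $0$ to $2$ while the error curve accumulates area $2$, whatever the value of $\varepsilon$.*

**Proof.** In this range $\dot s=4\varepsilon-\varepsilon s=e_g$. ∎

We replace $s$ by a vector, called a register, and let each such operation write a new register from the previous one. The first register holds a Gaussian feature vector of a weak linear measurement of $g$. Each later register holds the tensor square of its predecessor, which multiplies the signal-to-noise ratio by $\sqrt2$. After $O(\log (n/\varepsilon))$ operations, the direction of a component of size $\varepsilon$ in an $n$-dimensional subspace can be decoded by a map with bounded derivatives. Fitting that component then drives the operations needed for the next one.

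The difficulty is feedback. Gradients also flow backwards into the registers, and any resulting error would be amplified. We arrange that every feature is a unit vector aligned exactly with what it is paired against. Alignment is then at its maximum, so the backward gradients vanish. Training reduces exactly to a monotone system of scalars.

## 4 Formal Statement and Proof of Main Results

### 4.1 Formal Theorem Statements

**Theorem 2** (Speed limit). *Let $f$ be $(G,\beta)$-smooth, let $\eta$ be stable, and let $F$ be unconditional. Suppose $\ell:[0,\infty)\to(0,\infty)$ is nonincreasing and $e_g\le\ell$ for all $g\in F$. Then for every $t>0$,*
$$n_F\big(4\ell(t)\big)\le 6G^2\,t\,\exp\Big(12\beta\int_0^t\ell(s)\,ds\Big).$$

**Theorem 3** (Attaining the limit). *Let $F$ be a compact subset of the unit ball of $L^2$. Let $1\le k_1\le k_2\le\cdots$ be integers with $n_F(2^{-j})\le2^{k_1+\dots+k_j}$ for all $j\ge1$. There is a $(1,1)$-smooth model such that, for all $\eta\in[0,1]$, $g\in F$ and $j\ge1$,*
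$$e_g(t)\le C\ \text{ for all }t,\qquad e_g(t)\le C\,2^{-j}\ \text{ for }t\ge C\,2^jk_j .$$

Let $\mathrm{Lip}_d$ be the set of $1$-Lipschitz functions $[0,1]^d\to[-1,1]$, with $\mathcal D$ uniform.

**Corollary 4** (Lipschitz targets). *Some $(1,1)$-smooth model satisfies $e_g(t)\le Cd/t$ for all $g\in \mathrm{Lip}_d$, $t>0$ and $\eta\in[0,1]$. Conversely, for every $(G,\beta)$-smooth model with $\beta>0$ and every stable step size,*
$$\limsup_{t\to\infty}\ t\,e_g(t)\ge\frac{d-1}{12\beta}$$
*for all $g$ outside a meagre subset of $\mathrm{Lip}_d$.*

**Corollary 5** (Optimal exponents). *Let $F$ be an unconditional compact subset of the unit ball with $r_F>0$. The supremum of all $r$ such that $F$ is learnable at rate $t^{-r}$ is $\max(1,r_F)$. Over linear models it is $r_F$.*

**Corollary 6** (Attainable learning curves). *Let $F$ be an unconditional compact subset of the unit ball. Let $\ell:[1,\infty)\to(0,1]$ be continuous with $\ell(1)=1$. Suppose $t\ell(t)$ is nondecreasing and $t^\delta\ell(t)$ is nonincreasing for some $\delta>0$. Then $F$ is learnable at rate $\ell$ if and only if*
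$$\log\big(1+n_F(\ell(t))\big)=O\Big(1+\int_1^t\ell(s)\,ds\Big).$$

**Remark 2** (Examples). For a Besov ball $B^s_{p,q}$ on $[0,1]^d$, we have $r_F=s/d-(1/p-1/2)_+$ whenever this is positive. Wavelet truncation bounds $n_F$ from above. Applying (2) to single wavelets ($p\le2$), or to Hadamard combinations within a level ($p\ge2$), bounds it from below. The optimal loss exponent is therefore
$$\max\big\{2,\ 2s/d-(2/p-1)_+\big\}.$$
For unconditional classes with $\log n_F(\varepsilon)\asymp\varepsilon^{-p}$, Corollary 6 gives the optimal loss exponent $2/(1+p)$. Linear models achieve no positive exponent on these classes.

**Remark 3** (Models that are smooth only on bounded sets). Under gradient flow, the path length on $[T,2T]$ is at most $\sqrt{T\mathcal L_T}$, by the energy identity and Cauchy–Schwarz. If $\sup_g e_g(t)=O(t^{-r})$ with $r>1/2$, all trajectories therefore lie in one ball. The proof of Theorem 2 uses smoothness only on segments joining trajectories. So for gradient flow, the bound $\max(1,r_F)$ also holds for models that are smooth on each bounded set.

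**Remark 4** (Bounds for each input). The rate $1/t$ on $\mathrm{Lip}_d$ does not rely on averaging over inputs in the definition of smoothness. Appendix A attains it with gradient bounds that hold for every $x$.

### 4.2 Preliminary Lemmas and Notation

Fix two smooth functions on $\mathbb R$.

- The *gate* $\gamma$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$.
- The *ramp* $\sigma$ is odd, satisfies $0\le\sigma'\le1$, equals the identity on $[0,5]$ and is constant on $[6,\infty)$.

On any Hilbert space define
$$\mathsf S(z):=\sigma(\|z\|)\frac z{\|z\|},\qquad \mathsf N(z):=\gamma(8\|z\|)\frac z{\|z\|},$$
with value $0$ at $0$. Both maps and their first two derivatives are bounded by absolute constants. Moreover $\|\mathsf N\|\le1$, and $\mathsf N(z)=z/\|z\|$ when $\|z\|\ge1/4$.

The following lemmas are proved in Section 4.5.

**Lemma 7** (Changing the target). *Under the assumptions of Theorem 2, fix $t$ and $h\in F$ with $\|h\|\le4\ell(t)$. Let $\theta$ and $\tilde\theta$ be the trajectories for the targets $0$ and $h$, and let $J_s=J(\theta_{\underline s})$. Then*
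$$\|\tilde\theta_{\underline t}-\theta_{\underline t}\|\le\Lambda\int_0^t\|J_s^*h\|\,ds,\qquad\Lambda:=\exp\Big(4\beta\int_0^t\ell\Big).$$

**Lemma 8** (Blocks). *Let $F$ be a compact subset of the unit ball, and put $\varepsilon_j=2^{2-j}$. There are mutually orthogonal subspaces $V_0,V_1,\dots$, with projections $P_j$ and dimensions $n_j$, such that*
$$n_0=n_1=1,\qquad 1\le n_j\le\max\{1,n_F(2^{1-j})\}\quad(j\ge2).$$
*Every $g\in F$ satisfies $g=\sum_jP_jg$ and $\|P_jg\|\le\varepsilon_j$.*

**Lemma 9** (Gaussian features). *There are a separable Hilbert space $\mathcal Z$, a map $\Psi$ from $L^2$ to the unit sphere of $\mathcal Z$, and a bilinear map $Q:\mathcal Z\times\mathcal Z\to\mathcal Z$ of norm at most $1$, such that*
$$Q(\Psi(u),\Psi(u))=\Psi(\sqrt2\,u).$$
*The first two derivatives of $\Psi$ are bounded by $C$.*

**Lemma 10** (Exact decoding of a direction). *For every $n$-dimensional $V\subset L^2$ there is a map $D:\mathcal Z\to V$ with $\|D\|\le1$, whose Jacobian is bounded by $C$ and $C$-Lipschitz in Hilbert–Schmidt norm, with the following property. If $P_Vu=cv$ with $\|v\|=1$ and $c\ge4\sqrt n$, then $D(s\Psi(u))=v$ for all $s\ge1$.*

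### 4.3 Proof of Theorems 2 and 3

**Proof of Theorem 2.** Fix $t$ and use the notation of Lemma 7. The positive semidefinite operator
$$K:=J_tJ_t^*+\frac1t\int_0^tJ_sJ_s^*\,ds$$
has trace at most $2G^2$. It depends only on the trajectory for the target $0$.

Let $h\in F$ have norm exactly $4\ell(t)$. Put $q=\langle h,Kh\rangle/\|h\|^2$ and $\delta=\tilde\theta_{\underline t}-\theta_{\underline t}$. By Lemma 7 and Cauchy–Schwarz,
$$\|J_t^*h\|\le\sqrt q\,\|h\|,\qquad\|\delta\|\le\Lambda t\sqrt q\,\|h\|.$$
Let $Y=f(\tilde\theta_{\underline t})-f(\theta_{\underline t})$. Both errors are at most $\ell(t)$, so $\|Y-h\|\le\|h\|/2$. Taylor's theorem gives $\|Y-J_t\delta\|\le\beta\|\delta\|^2/2$. Therefore
$$\frac{\|h\|^2}2\le\langle h,Y\rangle\le\|J_t^*h\|\|\delta\|+\frac\beta2\|\delta\|^2\|h\|\le tq\,\big(\Lambda+2\beta t\ell(t)\Lambda^2\big)\|h\|^2 .$$
Since $\ell$ is nonincreasing, $4\beta t\ell(t)\le\log\Lambda\le\Lambda$. It follows that
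$$\langle h,Kh\rangle\ge q_0\|h\|^2,\qquad q_0:=\frac1{3t\Lambda^3}. \tag{3}$$

We finish by averaging over signs, as is usual for such classes [DLM90]. The set $S=\{k:\langle\varphi_k,K\varphi_k\rangle\ge q_0\}$ has at most $2G^2/q_0=6G^2t\Lambda^3$ elements.

Suppose some $g\in F$ is farther than $4\ell(t)$ from $\operatorname{span}\{\varphi_k:k\in S\}$. Deleting its coordinates in $S$ and shrinking the rest gives $\sum_{k\notin S}c_k\varphi_k\in F$ of norm $4\ell(t)$. Multiply these coefficients by independent random signs. The resulting $h$ lies in $F$, and
$$\mathbb E\langle h,Kh\rangle=\sum_{k\notin S}c_k^2\langle\varphi_k,K\varphi_k\rangle<q_0\|h\|^2 .$$
This contradicts (3). Hence $n_F(4\ell(t))\le|S|$. ∎

**Proof of Theorem 3.** It suffices to construct a $(C,C)$-smooth model that works for all $\eta\le\eta_0$, where $\eta_0\le1/100$ is a small absolute constant. Indeed, for a large absolute $C'$, the model $\theta\mapsto f(\theta/C')$ is $(1,1)$-smooth. Its dynamics are those of $f$, with time and step size divided by $C'^2$.

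**Constants.** Take the blocks of Lemma 8 and unit vectors $\psi_j\in V_j$. Let $c_0\le1/2$ be a small absolute constant, fixed in Claim 12. Let $B$ be an integer with $2^{B/2-5}\ge200/c_0$. Define
$$\alpha_j=c_02^{-j}n_j^{-1/2},\qquad M=\sum_{j\ge0}\alpha_jP_j,$$
so that $\|M\|_{\rm HS}\le2c_0$. For $j\ge1$ put
$$m_j=B(k_1+\dots+k_{j-1}),\quad I_j=\{m_j+1,\dots,m_{j+1}\},\quad a_j=\frac{\varepsilon_j}{6Bk_j},\quad t_j=\frac{30Bk_j}{\varepsilon_j}.$$
With $t_0=1$, we have $t_{j-1}\le t_j/2$ for all $j\ge1$.

**Parameters.** The parameters are a clock $\tau\in\mathbb R$, a measurement $u\in L^2$, registers $z_1,z_2,\ldots\in\mathcal Z$, and amplitudes $\lambda_1,\lambda_2,\ldots\in\mathbb R$. The norm on $\Theta$ is
$$\|\theta\|^2=\tau^2+\|u\|^2+\sum_{i\ge1}w_i\|z_i\|^2+\sum_{j\ge1}\mu_j\lambda_j^2 .$$
Here $\mu_j=5\varepsilon_j^2t_j\ge\varepsilon_j$. For $i\in I_j$ we set $w_i=a_j$, except that $w_{m_{j+1}}=\varepsilon_j$. Equivalently, the trained coordinates are $\sqrt{w_i}\,z_i$ and $\sqrt{\mu_j}\,\lambda_j$.

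**The model.** Write $s_0=\tau$ and $s_i=\|z_i\|$ for $i\ge1$. Define
$$y_1=\Psi(\sqrt2\,u),\qquad y_i=\mathsf N\big(Q(\mathsf N(z_{i-1}),\mathsf N(z_{i-1}))\big)\quad(i\ge2),\qquad h_i=\gamma(s_{i-1})\,\langle \mathsf S(z_i),y_i\rangle .$$
Let $D_1=\psi_1$. For $j\ge2$, let $D_j$ be the decoder of Lemma 10 for $V_j$, evaluated at $z_{m_j}$. Set
$$f_0=\varepsilon_0\sigma(\tau)\psi_0,\qquad f_j=\gamma(s_{m_j})\Big(a_j\sum_{i\in I_j}h_i+\varepsilon_j\sigma(\lambda_j)\Big)D_j\quad(j\ge1). \tag{4}$$
With $b(\tau)=1-\gamma(2\tau)$, the model is
$$f(\theta)=-\sum_{j\ge0}4\varepsilon_j\psi_j+b(\tau)\,M\,\mathsf S(u)+\sum_{j\ge0}f_j(\theta). \tag{5}$$
It does not depend on the target.

**Claim 11.** *The model (5) is $(C,C)$-smooth, and $\|f\|\le C$.*

**Proof.** In unweighted variables, $h_i$ and its first two derivatives are bounded by $C$. For $i\in I_j$, every variable of $h_i$ has weight at least $a_j$. Thus, in the norm of $\Theta$, $a_jh_i$ has gradient at most $C\sqrt{a_j}$ and Hessian at most $C$.

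Each variable enters at most two of the $h_i$. Also $|h_i|\le6$, $6a_j|I_j|=\varepsilon_j$ and $\mu_j\ge\varepsilon_j$. So the bracket in (4) is bounded by $7\varepsilon_j$, its gradient by $C\sqrt{\varepsilon_j}$, and its Hessian by $C$.

The factor $\gamma(s_{m_j})D_j$ depends on one variable, whose weight is at least $\varepsilon_j/2$. This factor is bounded by $1$. In Hilbert–Schmidt norm, its Jacobian is bounded by $C/\sqrt{\varepsilon_j}$ and is $C/\varepsilon_j$-Lipschitz.

By the product rule, $\|f_j\|\le7\varepsilon_j$, and the Jacobian of $f_j$ is bounded by $C\sqrt{\varepsilon_j}$ and is $C$-Lipschitz in the variables of $f_j$. The series (5) and its derivative therefore converge uniformly. The $f_j$ have orthogonal ranges, and each variable enters at most two of them. Summing squared Hilbert–Schmidt norms gives the bounds for $\sum_jf_j$. The middle term of (5) satisfies them because $\|M\|_{\rm HS}\le1$. ∎

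Now fix $g\in F$ and write
$$P_jg+4\varepsilon_j\psi_j=R_jv_j,\qquad\|v_j\|=1,\qquad 3\varepsilon_j\le R_j\le5\varepsilon_j .$$
Since $V_0$ and $V_1$ are lines, $v_0=\psi_0$ and $v_1=\psi_1$. The first phase of training records all the directions $v_j$ in $u$.

**Claim 12** (Measurement). *There is a grid time $t_*\le1/20$ at which $\tau\in[1,2]$, all $z_i$ and $\lambda_j$ vanish, and $u$ equals a vector $\bar u$ with*
$$P_j\bar u=c_jv_j,\qquad\frac{\alpha_j\varepsilon_j}{200}\le c_j\le5\alpha_j\varepsilon_j\qquad(j\ge1).$$

**Proof.** Let $t_*$ be the first grid time with $\tau\ge1$. When $\tau\le1$ and all $z_i=0$, every $f_j$ with $j\ge1$ vanishes together with its Jacobian. So only $\tau$ and $u$ move before $t_*$.

While $0\le\tau\le1$ and $\|u\|\le1$, the residual
$$\rho=g-f=\sum_jR_jv_j-4\tau\psi_0-bMu$$
has norm at most $28$. With right-hand sides evaluated at $\underline t$,
$$\dot\tau=\langle\rho,4\psi_0+b'Mu\rangle=4(R_0-4\tau)+O(c_0),\qquad\dot u=bM\rho .$$
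We have $R_0\in[12,20]$. Choose $c_0$ so small that $\dot\tau\in[30,100]$ and $\|\dot u\|\le1$. Then $\|u\|\le1$ persists until $t_*$, we have $t_*\le1/30+\eta$, and $\tau\le2$ at $t_*$.

For $j\ge1$, projecting the second equation gives $P_ju=c_jv_j$ with
$$\dot c_j=b\alpha_j(R_j-b\alpha_jc_j).$$
As long as $0\le c_j\le\alpha_jR_j$, this derivative lies between $b\alpha_jR_j/2$ and $b\alpha_jR_j$. So that range is preserved until $t_*$. Finally $b=1$ for $t\le1/200$, which gives $c_j\ge\alpha_jR_j/400$. ∎

Let $\omega_i=\Psi(2^{i/2}\bar u)$. Call $\theta$ *aligned* if $\tau\ge1$, $u=\bar u$, and $z_i=s_i\omega_i$ for all $i\ge1$. An aligned point is described by the scalars $x=(s_0,s_1,\dots;\lambda_1,\lambda_2,\dots)$, with the norm inherited from $\Theta$. Define
$$A_0=\varepsilon_0\sigma(s_0),\qquad A_j=\gamma(s_{m_j})\Big(a_j\sum_{i\in I_j}\gamma(s_{i-1})\sigma(s_i)+\varepsilon_j\sigma(\lambda_j)\Big),\qquad\Delta_j=R_j-A_j .$$

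**Claim 13** (No feedback). *At an aligned point, $g-f=\sum_j\Delta_jv_j$. The gradient of the loss has no $u$-component, and its $z_i$-component is a multiple of $\omega_i$. In the coordinates $x$, the negative gradient is $\sum_j\Delta_j\nabla A_j$.*

**Proof.** Since $\tau\ge1$, the middle term of (5) vanishes together with its Jacobian. The same holds for any term containing a gate $\gamma(s_i)$ with $s_i\le1$. It remains to consider terms whose gates have argument greater than $1$.

If $s_{i-1}>1$, then $y_i=\omega_i$, by definition for $i=1$ and by Lemma 9 for $i\ge2$.

If $s_{m_j}>1$, we claim that $D_j=v_j$. This is clear for $j=1$. For $j\ge2$, put $\kappa=k_1+\dots+k_{j-1}\ge j-1$. Then $n_j\le2^\kappa$ and $4^jn_j\le2^{5\kappa}$, so Claim 12 gives
$$\frac{2^{m_j/2}c_j}{\sqrt{n_j}}\ge\frac{c_0}{50}\cdot\frac{2^{B\kappa/2}}{4^jn_j}\ge\frac{c_0}{50}\,2^{(B/2-5)\kappa}\ge4 .$$
Lemma 10 now yields $D_j=v_j$. Hence $f_j=A_jv_j$ for all $j$, which proves the formula for the residual.

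Since $f_j$ takes values in $V_j$, the negative gradient is $\sum_j\Delta_j\nabla_\theta\langle f_j,v_j\rangle$, with $v_j$ held fixed. We differentiate each factor.

- The factor $\langle D_j,v_j\rangle$ equals $1$. This is its global maximum, because $\|D_j\|\le1$. So its gradient is zero.
- With $z_i$ held fixed, $\langle\mathsf S(z_i),y_i\rangle=\sigma(s_i)\langle\omega_i,y_i\rangle$ is maximal over the variable entering $y_i$, because $\|y_i\|\le1$. So that derivative is zero too.
- The derivative of $\langle\mathsf S(z_i),y_i\rangle$ in $z_i$ is $\sigma'(s_i)\langle\omega_i,\cdot\rangle$, and that of $\gamma(\|z_i\|)$ is $\gamma'(s_i)\langle\omega_i,\cdot\rangle$.

The surviving terms are exactly those of $\nabla A_j$. ∎

It remains to analyze the scalar system. Starting from the aligned point at time $t_*$, consider the truncated equation
$$\dot x_t=\sum_{j\ge0}\big(\Delta_j(x_{\underline t}^+)\big)^+\,\nabla A_j(x_{\underline t}^+), \tag{6}$$
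where ${}^+$ denotes the coordinatewise positive part. The estimates of Claim 11 give $|\Delta_j|\le C\varepsilon_j$, $\|\nabla A_j\|\le C\sqrt{\varepsilon_j}$ and $\|\nabla^2A_j\|\le C$. So the vector field is bounded by $C$ and is Lipschitz. All its coordinates are nonnegative. Hence every coordinate of $x_t$ is nondecreasing, and $x_t^+=x_t$.

**Claim 14** (Progress). *Along (6), for all $j\ge0$ and $t\ge t_*$,*
$$0<\Delta_j(x_t)\le7\varepsilon_j\,e^{-t/(5t_j)} .$$

**Proof.** *Step 1: block $j\ge1$ keeps a residual until time $t_j$.* Since $\Delta_j\le5\varepsilon_j$, we have $\dot\lambda_j\le5\varepsilon_j^2/\mu_j=1/t_j$. So for $t\le t_j$ we have $\lambda_j\le1$ and $A_j\le2\varepsilon_j$. Therefore
$$\Delta_j\ge\varepsilon_j\qquad(t_*\le t\le t_j). \tag{7}$$

*Step 2: the registers are written on time.* We show by induction that there is a grid time $\hat t_j\le t_j$ at which $s_0,\dots,s_{m_{j+1}}$ are all at least $2$.

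For $j=0$, we have $\dot s_0\ge4(R_0-8)\ge16$ until the first grid time $\hat t_0\ge t_*$ with $s_0\ge2$. Hence $\hat t_0\le1$. Up to that time $s_0\le2+C\eta<3$, so $\Delta_0>0$.

Let $j\ge1$ and $i\in I_j$, and start at a grid time when $s_0,\dots,s_{i-1}\ge2$. By (7), $\dot s_i\ge a_j\varepsilon_j/w_i$ as long as $t\le t_j$ and $s_i(\underline t)<2$. If $i<m_{j+1}$, then $s_i\ge2$ at a grid time at most $2/\varepsilon_j+\eta$ later. If $i=m_{j+1}$, the delay is at most $2/a_j+\eta$. Since $\eta\le1/\varepsilon_j$, the delays over $I_j$ sum to at most $15Bk_j/\varepsilon_j=t_j/2$. As $\hat t_{j-1}\le t_j/2$, the induction is complete.

*Step 3: block $j$ then converges on its own.* After $\hat t_j$, the gates $\gamma(s_i)$ with $i\le m_{j+1}$ equal $1$ and have zero derivative. So $\nabla A_j$ is supported on $\lambda_j$ and $(s_i)_{i\in I_j}$, or on $s_0$ if $j=0$. No other $\nabla A_l$ has a component there. Thus
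$$\frac d{dt}\Delta_j(x_t)=-\Delta_j(x_{\underline t})^+\,\big\langle\nabla A_j(x_t),\nabla A_j(x_{\underline t})\big\rangle .$$
The inner product lies in $[0,C]$, and $\Delta_j>0$ at time $\hat t_j$. If $C\eta_0<1$, then $\Delta_j$ stays positive and is nonincreasing.

For $j\ge1$, positivity gives $\varepsilon_j\sigma(\lambda_j)<R_j\le5\varepsilon_j$. Hence $\lambda_j<5$ and $\sigma'(\lambda_j)=1$. The inner product is therefore at least $\varepsilon_j^2/\mu_j=1/(5t_j)$. For $j=0$, the same argument gives $s_0<5$ and an inner product equal to $16$.

It follows that $\Delta_j\le5\varepsilon_je^{-(t-t_j)/(5t_j)}$ for $t\ge t_j$. For earlier times this bound is trivial. Since $5e^{1/5}<7$, the claim follows. ∎

By Claim 14, the truncations in (6) are never active. By Claim 13 and uniqueness, (6) therefore describes the actual trajectory after $t_*$.

If $t\ge2t_j$, then $\underline t/t_l\ge2^{j-l}$ for every $l\le j$. Hence
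$$e_g(t)^2=\sum_l\Delta_l^2\le49\,\varepsilon_j^2\sum_{l\le j}4^{j-l}e^{-\frac25 2^{j-l}}+49\sum_{l>j}\varepsilon_l^2\le C4^{-j}.$$
Finally $t_j\le C2^jk_j$, and $e_g\le C$ at all times by Claim 11. ∎

### 4.4 Proof of the Corollaries

**Proof of Corollary 4.** The Poincaré constant of a cube of side $h$ is $h/\pi$ in every dimension. So piecewise constant functions on dyadic cubes of side $2^{-j}$ approximate $\mathrm{Lip}_d$ within $2^{-j}$. Theorem 3 applies with $k_j=d$ and gives $e_g(t)\le Cd/t$.

For the converse, $\mathrm{Lip}_d$ contains the unconditional class
$$F_0=\big\{c\sqrt2\cos(2\pi k\cdot x):\ k\in\{1,2,\dots\}^d,\ |c|\le1/(10\|k\|)\big\}.$$
By (2), $n_{F_0}(\varepsilon)\ge c_d\,\varepsilon^{-d}$ for small $\varepsilon$, with $c_d>0$.

Fix $0<\kappa<(d-1)/(12\beta)$ and $T\ge1$. The set
$$E_{\kappa,T}=\{g\in \mathrm{Lip}_d:\ e_g(t)\le\kappa/t\text{ for all }t\ge T\}$$
is closed in the compact convex set $\mathrm{Lip}_d\subset L^2$. Suppose it has a relative interior point $g_0$. Then it contains $(1-\zeta)g_0+\zeta F_0$ for some $\zeta>0$.

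Apply Theorem 2 to the model $f-(1-\zeta)g_0$ and the class $\zeta F_0$. Take $\ell(t)=\kappa/t$ for $t\ge T$, and a sufficiently large constant before $T$. We obtain
$$c_d\Big(\frac{\zeta t}{4\kappa}\Big)^d\le n_{\zeta F_0}(4\kappa/t)=O\big(t^{1+12\beta\kappa}\big),$$
which is false for large $t$. So $E_{\kappa,T}$ is nowhere dense. The union over rational $\kappa$ and integer $T$ is meagre, and it contains every target that violates the bound. By Baire's theorem, its complement is dense. ∎

**Proof of Corollary 5.** Suppose $\sup_ge_g(t)=O(t^{-r})$, and either $r>1$ or $\beta=0$. The exponential factor in Theorem 2 is then bounded. So $n_F(At^{-r})=O(t)$ for some $A$, which gives $r\le r_F$. This proves both upper bounds on the exponent.

Since $r_F>0$, Theorem 3 applies with a constant sequence $k_j$. It gives the rate $1/t$.

Now let $r<r'<r_F$. The blocks of Lemma 8 have $n_j=O(2^{j/r'})$. Choose $c>0$ so that $\pi_j=c\,2^{-j/r}$ satisfies $\sum_j\pi_jn_j\le1$. The linear model $f(\theta)=\sum_j\sqrt{\pi_j}P_j\theta$ is $(1,0)$-smooth. For $\eta\in[0,1]$ it satisfies
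$$e_g(t)^2\le\sum_j\varepsilon_j^2e^{-2\pi_j\underline t}=O(t^{-2r}).\qquad∎$$

**Proof of Corollary 6.** Suppose $\sup_g e_g(t)\le A\ell(t)$ for $t\ge1$. Since $\ell(t)\ge1/t$, we have $\log t\le\int_1^t\ell$. Theorem 2 then gives
$$\log\big(1+n_F(4A\ell(t))\big)=O\Big(1+\int_1^t\ell\Big).$$
Apply this at time $A't$, where $A'\ge1$ and $A'^{\,\delta}\ge4A$. We have $4A\ell(A't)\le\ell(t)$ and $\int_1^{A't}\ell\le A'(1+\int_1^t\ell)$. This proves necessity.

For sufficiency, define $T_j$ by $\ell(T_j)=2^{-j}$. The numbers $2^{-j}T_j$ are at least $1$ and nondecreasing, and
$$\int_1^{T_j}\ell\le2\sum_{i=1}^j2^{-i}T_i .$$
So Theorem 3 applies with $k_j=\lceil A2^{-j}T_j\rceil$ for a large $A$. For some $A'\ge1$, it gives $e_g(t)\le C2^{-j}$ whenever $t\ge A'T_j$. Hence, for all large $t$,
$$e_g(t)\le2C\ell(t/A')\le2CA'\ell(t),$$
where the last step uses that $t\ell(t)$ is nondecreasing. ∎

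### 4.5 Proof of Preliminary Lemmas

**Proof of Lemma 7.** Fix $s\le t$ and evaluate all quantities at time $\underline s$. Put
$$\delta=\tilde\theta-\theta,\qquad\bar J=\int_0^1J(\theta+v\delta)\,dv,\qquad Y=f(\tilde\theta)-f(\theta)=\bar J\delta .$$
Then $\|Y\|\le2\ell(s)+\|h\|\le6\ell(s)$. Subtracting the two copies of (1) gives
$$\dot\delta=-\bar J^*\bar J\delta+J_s^*h-\mathcal E,\qquad \mathcal E=(J(\tilde\theta)-J_s)^*(f(\tilde\theta)-h)+(J_s-\bar J)^*Y .$$
By smoothness,
$$\|\mathcal E\|\le\beta\|\delta\|\,\ell(s)+\tfrac\beta2\|\delta\|\cdot6\ell(s)=4\beta\ell(s)\|\delta\|.$$

If $\eta=0$, positivity of $\bar J^*\bar J$ gives $\frac d{ds}\|\delta\|\le4\beta\ell(s)\|\delta\|+\|J_s^*h\|$ almost everywhere.

If $\eta>0$, stability gives $\|I-\eta\bar J^*\bar J\|\le1$. For a grid time $s$ with $s+\eta\le t$, we get
$$\|\delta_{s+\eta}\|\le\Big(1+4\beta\int_s^{s+\eta}\ell\Big)\|\delta_s\|+\eta\|J_s^*h\| .$$
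In both cases, Grönwall's inequality and $\delta_0=0$ finish the proof. ∎

**Proof of Lemma 8.** Let $V_0,V_1$ be any two orthogonal lines. For $j\ge2$, take a subspace attaining $n_F(2^{1-j})$, and let $V_j$ be its projection onto $(V_0\oplus\dots\oplus V_{j-1})^\perp$. If this projection is trivial, use any line in that complement.

For $j\ge2$, the space $V_0\oplus\dots\oplus V_j$ approximates $F$ within $2^{1-j}=\varepsilon_{j+1}$. This gives the expansion of $g$ and the bound on $\|P_jg\|$ for $j\ge3$. For $j\le2$, use $\|g\|\le1\le\varepsilon_j$. ∎

**Proof of Lemma 9.** Let $W$ be an isonormal Gaussian process on $L^2$, so that $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$. Let $\mathcal Z$ be the space of square-integrable functions of $W$, and define
$$\Psi(u)=\exp\big(W(u)/2-\|u\|^2/4\big).$$
Then $\langle\Psi(u),\Psi(u')\rangle=\exp(-\|u-u'\|^2/8)$.

By the Cameron–Martin formula, $W_u(h):=W(h)-\langle u,h\rangle$ is isonormal under the probability density $\Psi(u)^2$. The derivative of $\Psi$ in direction $h$ is $\frac12W_u(h)\Psi(u)$. Every higher derivative is $\Psi(u)$ times a fixed polynomial in the values of $W_u$ on the directions and their inner products. So the derivatives of each order are bounded by an absolute constant.

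The families $\Psi(u)\otimes\Psi(u)$ and $\Psi(\sqrt2u)$ have the same inner products, namely $\exp(-\|u-u'\|^2/4)$. Mapping the first family to the second therefore defines an isometry between their closed spans. Extend it by zero to a contraction $U:\mathcal Z\otimes\mathcal Z\to\mathcal Z$, and set $Q(z,z')=U(z\otimes z')$. ∎

**Proof of Lemma 10.** Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of $V$, and put $\xi=\sum_lW(\phi_l)\phi_l$. Define
$$D^0(z)=\mathbb E\Big[z^2\frac\xi{\|\xi\|}\Big],\qquad D=\mathsf N\circ D^0\circ\mathsf N .$$
The Jacobian of $D^0$ is linear in $z$, and its squared Hilbert–Schmidt norm is
$$4\sum_l\mathbb E\Big[z^2\frac{W(\phi_l)^2}{\|\xi\|^2}\Big]=4\|z\|^2 .$$
The Jacobian of $D$ is this operator, evaluated at $\mathsf N(z)$, composed on both sides with Jacobians of $\mathsf N$. Those factors are bounded and Lipschitz in operator norm. This proves the smoothness bounds, with no dependence on $n$.

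For $s\ge1$ we have $\mathsf N(s\Psi(u))=\Psi(u)$. Under the density $\Psi(u)^2$, the vector $\xi$ has law $\mathcal N(cv,I_V)$. Reflection in the line spanned by $v$ preserves this law, so $D^0(\Psi(u))=av$ for a scalar $a$. Moreover,
$$|a-1|\le\mathbb E\Big\|\frac\xi{\|\xi\|}-v\Big\|\le\frac{2\,\mathbb E\|\xi-cv\|}c\le\frac{2\sqrt n}c\le\frac12 ,$$
with expectations under this law. Hence $\mathsf N(av)=v$. ∎

## 5 Conclusions and Future Work

Over all smooth architectures, the optimal loss on Lipschitz targets is of order $d^2/t^2$. The curse of dimensionality in training time is therefore not a consequence of gradient descent and smoothness alone. What these do impose is a budget: learning many more than $t$ directions by time $t$ requires area under the root-loss curve. For unconditional classes, this budget determines the optimal exponent and all the regular learning curves slower than $t^{-2}$.

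Three questions remain. The first is whether a conventional architecture of unbounded depth can achieve a dimension-free exponent. The second is how momentum or unstable step sizes change the threshold, since Lemma 7 covers neither. The third is to find the quantity that replaces $n_F$ for classes that are not unconditional, where Theorem 3 still applies but need not be sharp.

## A Extending the Result to Bounds for Each Input

**Proposition 15.** *For every $d$ there is a model such that, for every $x\in[0,1]^d$, the gradient $\nabla_\theta f(\theta)(x)$ is bounded by $1$ and is $1$-Lipschitz in $\theta$. It satisfies $e_g(t)\le C_d/t$ for all $g\in \mathrm{Lip}_d$ and $\eta\in[0,1]$, where $C_d$ depends only on $d$.*

**Proof.** We make a specific choice of blocks and change the decoder.

*Blocks.* Let $\Pi_0$ be the trivial partition, and let $\Pi_1$ halve the cube along $x_1$. For $j\ge2$, let $\Pi_j$ consist of the dyadic cubes of side $2^{-j}$. Let $P_0$ be the mean, and let $P_j$ be the difference of the conditional expectations given $\Pi_j$ and $\Pi_{j-1}$. Take $\psi_0=1$, and let $\psi_j$ be the $j$th Rademacher function of $x_1$.

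These blocks have all the properties used in the proof of Theorem 3, with $k_j=2d$. In addition, $P_j$ has norm at most $2$ on $L^\infty$, and its kernel equals $n_j$ on the diagonal. We also have $\|P_jg\|_\infty\le2\sqrt d\,\varepsilon_j$, so $\|v_j\|_\infty\le H:=2\sqrt d$.

*Decoder.* Fix $j\ge2$, and let $\xi$ be the Gaussian function from the proof of Lemma 10 for $V_j$. Put $\Gamma=5\cdot2^{m_j/2}\alpha_j\varepsilon_j$. The proof of Claim 13 shows that $\Gamma\ge4\sqrt{n_j}$. Let $\chi$ be a smooth compactly supported function equal to $\arcsin$ on $[-\sin1,\sin1]$. Define
$$X(z)(x)=\chi\Big(e^{n_j/(2H^2\Gamma^2)}\ \mathbb E\Big[\mathsf N(z)^2\sin\frac{\xi(x)}{H\Gamma}\Big]\Big),\qquad D_j=\mathsf N\big(10^3H\,P_jX(z_{m_j})\big).$$

By Claim 12, under the density $\omega_{m_j}^2$ we have $\xi(x)\sim\mathcal N(\vartheta\Gamma v_j(x),n_j)$ for some $\vartheta\in[10^{-3},1]$. Recall that $\mathbb E\sin Z=e^{-\operatorname{Var}(Z)/2}\sin(\mathbb EZ)$ for Gaussian $Z$. Hence $X(s\omega_{m_j})=\vartheta v_j/H$ for $s\ge1$, and $D_j=v_j$ there. Also $D_j\in V_j$ and $\|D_j\|\le1$ everywhere. Claims 12–14 therefore hold unchanged.

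*Smoothness.* The exponential factor in $X$ is at most $e^{1/32}$. So $X(z)(x)$ and its first two derivatives in $z$ are bounded by $C$, uniformly in $x$. Applying $P_j$ at most doubles these bounds. The outer map $\mathsf N$ multiplies by a smooth scalar function of the $L^2$ norm. Thus $D_j(x)$ and its first two derivatives are bounded by $C_d$.

The product-rule estimates of Claim 11 now hold for each $f_j(\theta)(x)$. They can be summed in squares, because each variable enters at most two blocks. For the middle term of (5), the functional $u\mapsto(Mu)(x)$ has squared norm $\sum_j\alpha_j^2n_j\le1$ for every $x$. Rescaling the parameters by a constant depending on $d$ completes the proof. ∎
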